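# PARALLEL GAUSSIAN PROCESS OPTIMIZATION ON A CUBE WITH AN UNKNOWN STATIONARY KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regret theorem for GP-BUCB requires the kernel and the noise level to be given to the algorithm. This paper removes that requirement for centered stationary Gaussian priors on a cube of fixed dimension. A single method is told only the dimension, the horizon $T$, the batch size $B$, and that the prior and noise variances are at most one. For every Hölder continuous stationary kernel, its expected regret is at most

$$T^{o(1)}\sqrt{T(1+\gamma_T)}+6B\,\mathbb E\max f+o(1),$$

where $\gamma_T$ is the information gain of the true kernel. No parametric family, list of candidates or training sample is supplied. For all Matérn and squared exponential priors, the same method has regret $T^{o(1)}(\sqrt T+B)$ with probability tending to one.

## References Cited

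1. A. Krause, T. Desautels, J. Burdick. US Patent 9,342,786 B2, 2016. Journal version: JMLR 15, 2014.
2. Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
3. S. Vakili, D. Ahmed, A. Bernacchia, C. Pike-Burke. Delayed feedback in kernel bandits. ICML, 2023.
4. S. Takeno, S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.
5. S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.
6. F. Berkenkamp, A. Schoellig, A. Krause. No-regret Bayesian optimization with unknown hyperparameters. JMLR, 2019.
7. H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049.
8. J. Ziomek, M. Adachi, M. Osborne. Time-varying Gaussian process bandits with unknown prior. AISTATS, 2025.
9. Z. Wang, B. Kim, L. Kaelbling. Regret bounds for meta Bayesian optimization with an unknown Gaussian process prior. NeurIPS, 2018.
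10. Y. Liu, A. Singh. Adaptation to misspecified kernel regularity in kernelised bandits. AISTATS, 2023.
11. A. Juditsky, A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I. ACHA, 2009.
12. H. Avron et al. A universal sampling method for reconstructing signals with simple Fourier transforms. STOC, 2019.
13. T. Tao, V. Vu. *Additive Combinatorics*, 2006.
14. J.-T. Hsieh, D. Lee, S. Mohanty, A. Putterman, R. Zhang. Sparsifying Cayley graphs on every group. 2025.
15. J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. Israel J. Math., 1985.

## TECHNICAL FIELD

This paper concerns the maximization of a noisy function when experiments run in batches or report after a delay. Its particular subject is the regret attainable when the Gaussian process that generated the function is unknown.

## BACKGROUND

Krause, Desautels and Burdick [1] proved that, with high probability, GP-BUCB has cumulative regret

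$$R_T\le\sqrt{C_1T\exp(2C)\,\alpha_T\gamma_T}+2 .$$

Here $C$ bounds the information hallucinated within a batch, $\alpha_T$ is a confidence parameter, and $C_1$ depends on the noise. Both Bayesian cases of the theorem assume a known prior and a known noise variance.

Later work has improved the bound for a known kernel. Elimination methods need few batches [2] and pay only additively for delay [3]. Batch Thompson sampling pays additively without an initialization phase [4]. For squared exponential and sufficiently smooth Matérn priors, sequential GP-UCB has regret $\tilde O(\sqrt T)$ [5].

Guarantees for an unknown kernel rely on other side information. Examples are a parametric family [6, 7], a finite list of priors whose length enters the bound [8], and further sample functions from the same prior [9]. For worst-case functions in a reproducing kernel Hilbert space (RKHS), rate-optimal adaptation to unknown regularity is impossible [10]. Shift invariance is known to allow adaptive denoising [11] and kernel-independent sampling of an interval [12], but those works do not charge for sampling at poor points.

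What has been missing, to my knowledge, is a method that attains the rate $\sqrt{T\gamma_T}$ of the true kernel over the whole stationary class. That class contains additive, periodic and anisotropic kernels, and arbitrary spectral mixtures.

## SUMMARY

The method below attains that rate on a cube, up to a factor $T^{o(1)}$. The factor $\exp(2C)$ disappears, and the cost of batching is within a factor of six of the cost of one blind batch. A second bound replaces the information gain by a local dimension of the kernel.

Two facts drive the proof. First, sums of differences of near-optimal points are again nearly harmless displacements. The method can therefore enlarge its candidate set to a window suitable for Fourier analysis. Second, the Fourier coefficients on that window have nearly independent signs. The error of a thresholding estimate at every candidate can therefore be certified by a mean-square test.

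The result has limits. The method is an elimination rule, different from GP-BUCB. It does not cover nonstationary kernels, general convex domains or the RKHS case of [1]. The factor $T^{o(1)}$ exceeds every power of $\log T$. The main bound is in expectation, so confidence $1-\delta$ costs a factor $1/\delta$.

Several tools are borrowed. Staged elimination follows [2, 3]. Dissociated sets and the sumset arguments are standard [13]. Step 2 of Lemma 1 is a version of the bound on important generators in [14]. Integration by parts for Gibbs measures comes from spin glass theory, soft thresholding is due to Donoho and Johnstone, and the multiscale test follows Levin's work-investment idea.

## DETAILED DESCRIPTION

**The model.** The function $f$ is a centered Gaussian process with kernel

$$k(x,x')=\int\cos(\xi\cdot(x-x'))\,d\lambda(\xi),$$

where $\lambda$ is an unknown symmetric measure on $\mathbb R^d$ of mass at most one. By Bochner's theorem, this describes every continuous stationary kernel with $k(x,x)\le1$.

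A query at $x_t\in D$ returns $f(x_t)$ plus independent Gaussian noise of unknown variance $\sigma^2\in(0,1]$. In round $t$, the observations up to round $fb[t]\ge t-B$ are available, where $B\le T$. This covers both batches and delays. Put

$$R_T=\sum_{t\le T}\bigl(\max_Df-f(x_t)\bigr),\qquad \gamma_T=\sup_{z_1,\dots,z_T\in D}\tfrac12\log\det\bigl(I+\sigma^{-2}[k(z_i,z_j)]\bigr).$$

Write $\chi_\xi(x)=e^{\mathrm i\xi\cdot x}$, and let $\mathcal H$ be the closed span in $L^2(\mathbb P)$ of the variables $f(x)$, $x\in\mathbb R^d$. The map $f(x)\mapsto\chi_\xi(x)$ extends to an isometry of $\mathcal H$ onto $\{g\in L^2(\lambda):g(-\xi)=\overline{g(\xi)}\}$. The image of a variable is called its *symbol*. Define

$$|a|_*=\Bigl(\int|1-\chi_\xi(a)|^4\,d\lambda(\xi)\Bigr)^{1/4}\le2 .$$

This function is even and subadditive. The standard deviation of $f(z+a)+f(z-a)-2f(z)$ equals $|a|_*^2$.

**Parameters.** The method queries only the grid $G=\{0,1/Q,\dots,1\}^d$. Put

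$$N=|G|,\quad \ell=\log(16QT),\quad \Lambda=e^{\sqrt{\ell\log\ell}},\quad L=\lceil\ell^2\rceil,\quad p=2L^2,$$

$$J=\lceil\sqrt{\ell/\log\ell}\,\rceil,\quad K=N^{1/J},\quad H=L(2p+1)^J .$$

Unless stated otherwise, constants depend only on $d$. The notation $X\lesssim Y$ means $X\le\Lambda^{O(1)}Y$. Thus $L,K,H\lesssim1$.

A quantity is *negligible* if it is at most $e^{-\Omega(\ell^4)}$. It remains so after multiplication by $e^{O(\ell^3)}$. "With high probability" means outside an event of negligible probability. It is assumed that $\ell$ exceeds a constant. Otherwise $N$ and $T$ are bounded, and the theorems hold for any choice of grid points.

**Cells and windows.** Partition $\{0,1/Q,\dots,1\}$ into $O(H\ell)$ intervals, each of length at most $1/H$ times its distance from $\{0,1\}$. To do so, make the endpoints singletons and let the distances grow by the ratio $1+1/H$. Products of these intervals are *cells*. Their number is $P\lesssim1$.

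A list $a_1,\dots,a_q$ in $G-G$ is *dissociated* if no nontrivial combination with coefficients in $\{-1,0,1\}$ vanishes. Its subset sums are then distinct, so $2^q\le(2qQ+1)^d$. Hence

$$\text{no dissociated list has length }L.\tag{1}$$

Let $A$ be a nonempty subset of a cell, and pick $z\in A$. Take a maximal dissociated list in $A-z$, and let $U_0$ be the set of its $\{-1,0,1\}$-combinations. By maximality, $A-z\subseteq U_0$.

For a set $U$, let $qU$ denote its $q$-fold sumset. Put $U_{i+1}=(2p+1)U_i$. Then $U_J\subseteq H(A-A)$, so $z+U_J\subseteq G$ and $|U_J|\le N$. Some $i<J$ therefore has $|U_{i+1}|\le K|U_i|$. For the first such $i$, set

$$U=U_i,\qquad W'=z+(p+1)U,\qquad W=z+(2p+1)U .$$

Then $U=-U$ contains $0$, and

$$A+pU\subseteq W',\qquad W'+pU=W\subseteq G,\qquad |W|\le K|U|.\tag{2}$$

By (1), only $e^{O(\ell^3)}$ different sets $U$ can ever occur.

**The estimate.** Let $u$ be the uniform distribution on $U$, and let $w$ be its $p$-fold convolution. Then

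$$\max w\le1/|U|,\qquad w(0)=\|u^{*p/2}\|_2^2\ge1/|W| .$$

Let "avg" denote the average over $\omega$ in $\Theta=\frac{2\pi}3\{0,\dots,3Q-1\}^d$. The functions $\omega\mapsto\chi_\omega(a)$, for $a\in G-G$, are orthonormal for this average.

Given a power of two $n\le2T$, put $V=2KL$ and $\tau=4VL/\sqrt n$. For a function $g$ on $x+pU$, define

$$F_x^g(\omega)=\sum_aw(a)g(x+a)\cos(\omega\cdot a),\qquad e_x(g)^2=|W|\operatorname{avg}\min\{F_x^g(\omega)^2,\tau^2\}.$$

Note that $\operatorname{avg}F_x^g=w(0)g(x)$.

Let $\eta(t)=\operatorname{sign}(t)(|t|-\tau)_+$. For $v\in[-V,V]^n$, define

$$\Phi(v)=\mathbb E\,\eta\Bigl(\frac1n\sum_ib_i\Bigr),$$

where the $b_i\in\{-V,V\}$ are independent with means $v_i$. The function $\Phi$ is affine in each argument.

Query $n$ independent uniform points $X_i\in W$, and let $\bar y_i$ be the observations clipped to $[-2L,2L]$. For each $x\in W'$, compute

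$$v_i(\omega)=|W|\,w(X_i-x)\,\bar y_i\cos(\omega\cdot(X_i-x)),\qquad Z_x=\frac{\operatorname{avg}\Phi(v(\omega))}{w(0)} .$$

By (2), $|v_i|\le V$. Repeat this $L^2$ times independently. The estimate $\hat f(x)$ is the median of the copies of $Z_x$, clipped to $[-L,L]$.

**The confidence radius.** For each $i=0,\dots,\log_2n$, draw $n/2^i$ fresh uniform points of $W'$ and query each one $2^i$ times. The *score* of such a point $y$ is

$$\bigl(|\text{mean observation at }y-\hat f(y)|-L2^{-i/2}\bigr)_+ .$$

Let $\rho$ be the largest score. Every point of $A$ is given the radius

$$r=3L\sqrt K\Bigl(\max_{x\in A}e_x(\hat f)+K\bigl(3\rho+L^3/\sqrt n\bigr)\Bigr)+\frac1n .\tag{3}$$

All cells together use at most $\Gamma n$ queries, where $\Gamma=2PL^2\lesssim1$. These queries can all be chosen before any of them returns. The complete method follows.

```
Input: d, T, B, grid resolution Q
Active set := G;  n := least power of two with Γn ≥ B
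repeat until T rounds have been played          (one stage)
    for each cell that meets the active set, in a set A do
        Build the windows and issue the queries for f̂ and r
    end for
    Play any active point until those observations have arrived
    Keep the active x with f̂(x)+r(x) ≥ max over active x' of f̂(x')−r(x')
    n := 2n
end repeat
```

Neither $k$ nor $\sigma$ is used. Since $\Phi$ can be computed by dynamic programming, the number of arithmetic operations is polynomial in $N$ and $T$.

**Theorem 1.** *Let $D=G$, or let $D=[0,1]^d$ and let $f$ have continuous paths. There is a constant $c$, depending only on $d$, such that for every kernel and noise variance in the model,*

$$\mathbb ER_T\le\Lambda^{c}\sqrt{T(1+\gamma_T)}+6B\,\mathbb E\max_Df+T\,\mathbb E\bigl[\max_Df-\max_Gf\bigr].\tag{4}$$

The last term is harmless under any of three sets of assumptions.

- **Set 1)** $D=G$. The term is zero, and no further smoothness is required.
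- **Set 2)** $D=[0,1]^d$, $\mathbb E\operatorname{Lip}(f)<\infty$ and $Q=T$. The term is at most $\sqrt d\,\mathbb E\operatorname{Lip}(f)$. The smoothness condition of [1] implies this assumption on $f$.
- **Set 3)** $D=[0,1]^d$, $k$ is Hölder continuous with any exponent, and $Q=\lceil T^{\log\log T}\rceil$. By Dudley's entropy bound, the term is $O_k(TQ^{-\kappa})$ for some $\kappa>0$, so it tends to zero.

In Sets 2 and 3, $\Lambda=T^{o(1)}$. With batches of size $B$, every algorithm has expected regret at least $B\,\mathbb E\max_Df$, because its first batch is independent of $f$.

The proof uses three lemmas. The first describes the near-optimal set

$$G_\epsilon=\{x\in G:f(x)\ge\max_Gf-\epsilon\}.$$

Let $\operatorname{diam}$ denote diameter in the pseudometric $|x-x'|_*$.

**Lemma 1.** *For every $\epsilon\ge1/T$, $\ \mathbb E\operatorname{diam}(G_\epsilon)^2\lesssim\epsilon$.*

*Proof. Step 1.* Fix a deterministic $b:G\to\mathbb R$. Given $f$, draw $x$ and $x'$ independently from $G$, with probabilities proportional to $\exp(f/\epsilon+b)$. Let $\nu$ be the unconditional law of $x-x'$, and put

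$$\varphi(\xi)=\int|1-\chi_\xi(a)|^2\,d\nu(a).$$

Let $g(y)\in\mathcal H$ have symbol $\varphi(\xi)\chi_\xi(y)$. Its standard deviation is $\|\varphi\|$, the norm in $L^2(\lambda)$. Gaussian integration by parts gives

$$\mathbb E\,g(x)=\frac1\epsilon\,\mathbb E\int\varphi(\xi)\bigl(1-\cos\xi\cdot(x-x')\bigr)\,d\lambda(\xi)=\frac{\|\varphi\|^2}{2\epsilon}.$$

The left side is at most $\mathbb E\max_Gg\le\|\varphi\|\sqrt{2\log N}$. Hence $\|\varphi\|\lesssim\epsilon$.

*Step 2.* Fix $s>0$. Call $a$ *exceptional* if some $\xi$ satisfies $|1-\chi_\xi(a)|^2>s\varphi(\xi)$. Let $\theta$ be the $\nu$-measure of the exceptional set, and suppose that $s\theta>L^4$.

Draw $a_1,\dots,a_L$ independently from $\nu$ conditioned on this set. Let $\xi_i$ be a witness for $a_i$, chosen as a function of $a_i$. For $j\ne i$, the conditional mean of $|1-\chi_{\xi_i}(a_j)|^2$ given $a_i$ is at most $\varphi(\xi_i)/\theta$. Therefore

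$$\mathbb E\sum_{i\ne j}\frac{|1-\chi_{\xi_i}(a_j)|}{|1-\chi_{\xi_i}(a_i)|}\le\frac{L^2}{\sqrt{s\theta}}<1 .$$

Take an outcome in which this sum is below one. A $\{-1,0,1\}$-relation involving $a_i$ would give $|1-\chi_{\xi_i}(a_i)|\le\sum_{j\ne i}|1-\chi_{\xi_i}(a_j)|$, which is impossible. So the list is dissociated, contrary to (1). Thus $\theta\le L^4/s$.

A point $a$ that is not exceptional has $|a|_*^2\le s\|\varphi\|$. By Step 1, $\nu(|a|_*^2>t)\lesssim\epsilon/t$ for every $t>0$. Integrating over $\epsilon\le t\le4$ gives, uniformly in $b$,

$$\mathbb E|x-x'|_*^2\lesssim\epsilon.\tag{5}$$

*Step 3.* Let $h:G\to\mathbb R$ be deterministic and 1-Lipschitz for the pseudometric. Put

$$\Psi(t)=\log\sum_{y\in G}\exp\bigl(f(y)/\epsilon+th(y)\bigr).$$

Then $\Psi''(t)$ is the variance of $h(x)$ given $f$, for the choice $b=th$. By (5), $\mathbb E\Psi''(t)\lesssim\epsilon$. The nonnegative variable $\Psi(t)+\Psi(-t)-2\Psi(0)$ therefore has mean $\lesssim t^2\epsilon$.

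For any $y,y'\in G_\epsilon$, that variable is at least

$$t\,(h(y)-h(y'))-2-2\log N .$$

Take $t=(3+2\log N)/s$. Markov's inequality shows that $h$ varies by at least $s$ on $G_\epsilon$ with probability $\lesssim\epsilon/s^2$.

Bourgain's theorem [15] and the Johnson–Lindenstrauss lemma embed any $N$-point metric space in Euclidean space of dimension $O(\log N)$ with distortion $O(\log N)$. Identify grid points at pseudodistance zero and apply this. The coordinates are $O(\log N)$ deterministic 1-Lipschitz functions. Every pair at distance $s$ is separated by at least $s/O(\log^{3/2}N)$ by one of them.

A union bound now gives $\mathbb P(\operatorname{diam}(G_\epsilon)^2>t)\lesssim\epsilon/t$. Integrating as before proves the lemma. ∎

The next lemma controls the bias of the estimate. Put $\psi(t)=t-\Phi(t,\dots,t)$ on $[-V,V]$, and extend $\psi$ by constants outside this interval.

On $[-V,V]$, $\psi(t)$ is the expectation of $\frac1n\sum b_i$ clipped to $[-\tau,\tau]$. So $\psi$ is odd and bounded by $\tau$. Coupling the $b_i$ monotonically in $t$ shows that it is 1-Lipschitz. In particular, $|\psi(t)|\le\min(|t|,\tau)$.

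Call a subset of $\mathbb R^d$ *$(m,s)$-flat* if, for all its points $y$, the variables $f(y)$ lie within $L^2(\mathbb P)$-distance $s$ of one subspace of $\mathcal H$ of dimension at most $m$. This property depends only on the kernel, and it is invariant under translation of the set.

**Lemma 2.** *With high probability, the following hold simultaneously for all possible $U$ and $n$, and all $x\in G$ with $x+pU\subseteq G$.*

*(a) $\ |\operatorname{avg}\psi(F_x^f)|/w(0)\le L\sqrt{6K}\,e_x(f)$ plus a negligible term.*

*(b) If $x+pU$ is $(m,s)$-flat, then $e_x(f)\lesssim\sqrt{m/n}+s+1/n$.*

*Proof.* There are $e^{O(\ell^3)}$ triples $(U,n,x)$, so it suffices to treat a fixed one. This union bound is what later allows the window to depend on the data.

Write $F=F_x^f$ and $\hat u(\xi)=\sum_au(a)\cos(\xi\cdot a)$. The symbol of $F(\omega)$ is

$$\tfrac12\chi_\xi(x)\bigl[\hat u(\xi+\omega)^p+\hat u(\xi-\omega)^p\bigr].$$

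Let $\Sigma=\{\xi:|\hat u(\xi)|\ge0.9\}$. Define $\tilde F(\omega)\in\mathcal H$ by replacing $\hat u^p$ with $\hat u^p1_\Sigma$ in this symbol. Then $F(\omega)-\tilde F(\omega)$ has standard deviation at most $0.9^p$. With high probability it is negligible for every $\omega$, so $F$ and $\tilde F$ may be interchanged below.

For $\xi\in\Sigma$, the function $\chi_\xi$ is within distance $\sqrt{0.2}$ of $1$ or $-1$ in $L^2(u)$. The triangle inequality then gives $|\hat u|\ge0.6$ on $\Sigma+\Sigma$.

Join $\omega,\omega'\in\Theta$ when $|\hat u(\omega+\omega')|\ge0.6$ or $|\hat u(\omega-\omega')|\ge0.6$. By Parseval's identity, each of these values of $\hat u^2$ has average $1/|U|$ over $\omega'$. Each $\omega$ is therefore joined to at most $6|\Theta|/|U|$ frequencies, including itself.

Color $\Theta$ greedily with at most that many colors, so that distinct joined frequencies receive different colors. Within a color class, the symbols of the $\tilde F(\omega)$ have disjoint supports. These Gaussian variables are therefore independent.

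(a) Within a class, the variables $\psi(\tilde F(\omega))$ are independent and symmetric. Apply Hoeffding's inequality conditionally on their absolute values. With high probability, every class satisfies

$$\Bigl|\sum\psi(\tilde F)\Bigr|\le L\Bigl(\sum\psi(\tilde F)^2\Bigr)^{1/2}.$$

Cauchy–Schwarz over the classes gives

$$|\operatorname{avg}\psi(\tilde F)|\le L\sqrt{(6/|U|)\operatorname{avg}\psi(\tilde F)^2}.$$

Now use $1/w(0)\le|W|\le K|U|$ and $|\psi(t)|\le\min(|t|,\tau)$.

(b) Let $\mathcal S$ be the approximating subspace, and let $d_\omega$ be the standard deviation of $\tilde F(\omega)$. Let $q_\omega\in[0,1]$ be the fraction of its variance that lies in $\mathcal S$, taken to be zero if $d_\omega=0$.

Within a class, orthogonality gives $\sum q_\omega\le m$. Since $\min(d_\omega^2,\tau^2)\le q_\omega\tau^2+(1-q_\omega)d_\omega^2$,

$$\sum\min(d_\omega^2,\tau^2)\le m\tau^2+\sum\operatorname{dist}(\tilde F(\omega),\mathcal S)^2 .$$

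Consider the Gram matrix in $L^2(w)$ of the functions $a\mapsto\cos(\omega\cdot a)$ belonging to the class. Its diagonal entries are at most $1$, and its other entries are at most $0.6^p$ in absolute value. Its norm is therefore at most $2$. It follows that

$$\sum\operatorname{dist}(F(\omega),\mathcal S)^2\le2\sum_aw(a)\operatorname{dist}(f(x+a),\mathcal S)^2\le2s^2 .$$

With high probability, $|\tilde F(\omega)|\le Ld_\omega$ for all $\omega$. Summing over the classes gives $e_x(f)^2\lesssim m\tau^2+s^2$ plus a negligible term. Finally, $\tau^2\lesssim1/n$. ∎

**Lemma 3.** *With high probability, in every completed stage and every occupied cell:*

*(a) $\ |\hat f-f|\le r$ on $A$;*

*(b) if $W$ is $(m,s)$-flat, then $r\lesssim\sqrt{(1+m)/n}+s$.*

*Proof.* Condition on the earlier stages and on a function $f$ that satisfies Lemma 2 and $\max_G|f|\le L$. Both conditions hold with high probability. Let $\bar f(y)$ be the mean of a clipped observation at $y$. It differs negligibly from $f(y)$.

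*Step 1: the error of the estimate.* Fix $x\in W'$, and write $\bar F=F_x^{\bar f}$. For each $\omega$, the $v_i(\omega)$ are independent with mean $\bar F(\omega)$. Because $\Phi$ is affine in each argument,

$$\mathbb EZ_x=\bar f(x)-\operatorname{avg}\psi(\bar F)/w(0).$$

Lemma 2(a) bounds this bias.

For the variance, write $\Phi(v(\omega))$ as $D_i(\omega)v_i(\omega)$ plus a term that does not involve sample $i$. Here

$$D_i=\frac1{2V}\,\mathbb E\bigl[\eta(S_i+V/n)-\eta(S_i-V/n)\mid(v_j)_{j\ne i}\bigr]\in[0,1/n],\qquad S_i=\frac1n\sum_{j\ne i}b_j .$$

Suppose $|\bar F(\omega)|\le\tau/4$. The difference of the two values of $\eta$ then vanishes unless $S_i$ deviates from its mean by more than $\tau/2$. By Hoeffding's inequality, $\mathbb ED_i(\omega)^2$ is negligible for such $\omega$.

Since $X_i$ is uniform on $W$, Bessel's inequality gives

$$\mathbb E\bigl(\operatorname{avg}D_iv_i\bigr)^2\le\frac{V^2}{|W|}\operatorname{avg}\mathbb ED_i^2 .$$

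The Efron–Stein inequality and $V^2/n\le\tau^2/16$ now give, up to negligible terms,

$$\operatorname{Var}Z_x\le|W|\,\frac{V^2}n\operatorname{avg}1\{|\bar F|>\tau/4\}\le e_x(f)^2 .$$

Each copy of $Z_x$ is within two standard deviations of its mean with probability at least $3/4$. With high probability, so is the median. Hence

$$|\hat f(x)-f(x)|\le3L\sqrt K\,e_x(f)+1/n\qquad\text{for all }x\in W'.\tag{6}$$

*Step 2: the test.* Put $g=f-\hat f$, so that $|g|\le2L$. Let $\|g\|_2$ and $\|g\|_\infty$ be its root mean square and its maximum modulus on $W'$. The test samples are independent of $g$.

With high probability, each score at level $i$ lies between $|g(y)|-2L2^{-i/2}$ and $|g(y)|$. In particular, $\rho\le\|g\|_\infty$.

Put $t_i=8L2^{-i/2}$. If the set $\{|g|\ge t_i\}$ has density at least $L^22^i/n$ in $W'$, then level $i$ hits it with high probability. A hit forces $\rho>t_i/2$.

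Let $i_*\le\log_2n$ be the largest index with $t_{i_*}>2\rho$. It exists because $t_0>2\rho$. For every $i\le i_*$, the density of $\{|g|\ge t_i\}$ is below $L^22^i/n$. Also $t_{i_*}^2\le\max(8\rho^2,64L^2/n)$. Therefore

$$\|g\|_2^2\le t_{i_*}^2+\sum_{i=1}^{i_*}t_{i-1}^2\frac{L^22^i}n\le8\rho^2+\frac{L^6}n.\tag{7}$$

*Step 3: the radius.* For $x\in A$, the triangle inequality, Parseval's identity and (2) give

$$|e_x(f)-e_x(\hat f)|^2\le|W|\sum_aw(a)^2g(x+a)^2\le K^2\|g\|_2^2.\tag{8}$$

Inserting (7) and (8) into (6) gives the radius (3), which proves (a).

For (b), Lemma 2(b) bounds $e_x(f)$ on $W'$ by the required quantity. Then (6) bounds $\|g\|_\infty$, and hence $\rho$. Finally, (8) bounds $e_x(\hat f)$ on $A$. ∎

**Proof of Theorem 1.** Write $\Delta(x)=\max_Gf-f(x)$. The last term of (4) accounts for the difference between $D$ and $G$, so it remains to bound $\mathbb E\sum_t\Delta(x_t)$.

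Let $\mathcal E$ be the event on which Lemma 3 holds, $\max_G|f|\le L$, and

$$|f(z+a)+f(z-a)-2f(z)|\le L|a|_*^2\qquad\text{whenever }z,\,z\pm a\in G .$$

Its complement has negligible probability. By Cauchy–Schwarz, it contributes negligibly to the expected regret.

On $\mathcal E$, no maximizer over $G$ is ever eliminated. If all radii in a stage are at most $\bar r$, then the survivors lie in $G_{4\bar r}$.

*The cost of one query.* Suppose that the active set lies in $G_\epsilon$. A window point has the form $z+a$, where $z$ is active, $z-a\in G$, and $|a|_*\le H\operatorname{diam}(G_\epsilon)$. Since $\Delta(z-a)\ge0$,

$$\Delta(z+a)\le2\Delta(z)+L|a|_*^2\le2\epsilon+LH^2\operatorname{diam}(G_\epsilon)^2.\tag{9}$$

The same bound covers the waiting rounds.

*Flatness of the grid.* Choose $z_1,\dots,z_T\in G$ by uncertainty sampling with unit noise variance. Put $S=\sum_tf(z_t)\otimes f(z_t)$, an operator on $\mathcal H$. Since $\sigma\le1$, we have $\log\det(I+S)\le2\gamma_T$.

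The selected posterior variances lie in $[0,1]$, where $v\le\log(1+v)/\log2$. They therefore sum to at most $3\gamma_T$. Each of them dominates every final posterior variance, so

$$\langle f(y),(I+S)^{-1}f(y)\rangle\le3\gamma_T/T\qquad\text{for all }y\in G .$$

At most $3\gamma_T$ eigenvalues of $S$ exceed one. The span of their eigenvectors shows that $G$ is $(3\gamma_T,\sqrt{6\gamma_T/T})$-flat.

*Summation.* Let $n_j$ be the value of $n$ in stage $j$. If stage $j\ge2$ begins, then $n_{j-1}\le T$. By Lemma 3(b), on $\mathcal E$ its active set lies in $G_{\epsilon_j}$ for a deterministic number $\epsilon_j$ with

$$1/T\le\epsilon_j\lesssim\sqrt{(1+\gamma_T)/n_j}.$$

The stage lasts at most $\Gamma n_j+B\le2\Gamma n_j$ rounds. By (9) and Lemma 1, its expected regret on $\mathcal E$ is $\lesssim\sqrt{n_j(1+\gamma_T)}$. The $n_j$ double, so these terms sum to $\lesssim\sqrt{T(1+\gamma_T)}$.

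The first stage lasts at most $3B+\Gamma$ rounds. Each costs at most $\max_Gf-\min_Gf$, whose mean is $2\,\mathbb E\max_Gf$. This mean is at most $2\,\mathbb E\max_Df$, and it is also $\lesssim1$. This proves (4). ∎

**A local bound.** The windows shrink in the pseudometric $|\cdot|_*$, so the global information gain can be replaced by a local quantity. For a constant $c$, let $m(\epsilon)$ be the least integer $m\geq0$ such that

$$\{a\in G-G:\ |a|_*^2\le\Lambda^c\epsilon\}\quad\text{is }(m,\Lambda^{-c}\epsilon)\text{-flat}.$$

**Theorem 2.** *There are constants $c,c'$, depending only on $d$, such that for every kernel and noise variance in the model, the same method satisfies*

$$\sum_{t\le T}\Delta(x_t)\le\Lambda^{c'}\Bigl(B+\sup_{\epsilon>0}\min\Bigl\{T\epsilon,\frac{1+m(\epsilon)}\epsilon\Bigr\}\Bigr)$$

*with probability at least $1-1/\Lambda$.*

*Proof.* Put $n(\epsilon)=\Lambda^{2c}(1+m(\epsilon))/\epsilon^2$ and $\epsilon_1=2L$. While $n_j\le T$, define $\epsilon_{j+1}=\epsilon_j/2$ if $n_j\ge n(\epsilon_j)$, and $\epsilon_{j+1}=\epsilon_j$ otherwise. These $O(\ell)$ numbers are deterministic and at least $1/T$.

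By Lemma 1 and Markov's inequality, with probability at least $1-1/\Lambda$ the event $\mathcal E$ holds and

$$H^2\operatorname{diam}(G_{\epsilon_j})^2\le\Lambda^{c_1}\epsilon_j\qquad\text{for all }j .$$

The constant $c_1$ does not depend on $c$. Choose $c\ge c_1$.

On this event, the active set of stage $j$ lies in $G_{\epsilon_j}$, by induction on $j$. The claim is clear for $j=1$. If it holds for $j$, every window of that stage is $(m(\epsilon_j),\Lambda^{-c}\epsilon_j)$-flat. When $n_j\ge n(\epsilon_j)$, Lemma 3(b) gives $r\lesssim\Lambda^{-c}\epsilon_j$. This is at most $\epsilon_j/8$ if $c$ is large enough, which completes the induction.

By (9), stage $j$ costs $\lesssim n_j\epsilon_j$. The product $n_{j+1}\epsilon_{j+1}$ either equals $n_j\epsilon_j$ or is at most $2\epsilon_j\min\{T,n(\epsilon_j)\}$. Also $n_1\epsilon_1\lesssim B$. Summing over the $O(\ell)$ stages proves the theorem. ∎

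**Corollary.** *Let $D=[0,1]^d$ and $Q=\lceil T^{\log\log T}\rceil$. Fix a kernel for which there are $\theta,c_0>0$ with*

$$c_0|a|^\theta\le|a|_*^2\le c_0^{-1}|a|^\theta\log(e+1/|a|)\qquad\text{for }0\ne a\in[-1,1]^d .$$

*Then $R_T\le T^{o(1)}(\sqrt T+B)$ with probability tending to one.*

*Proof.* Constants here may depend on the kernel. The average of $|1-\chi_\xi(a)|^4$ over $|a|\le b$ is at least a constant times $\min(1,b^4|\xi|^4)$. Hence

$$\int\min(1,b^4|\xi|^4)\,d\lambda=O\bigl(b^{2\theta}\log^2(e+1/b)\bigr).\tag{10}$$

In particular, $\lambda$ has polynomially decaying tails. So $k$ is Hölder continuous and Set 3 applies. By Markov's inequality, the grid costs at most $1$ with probability tending to one.

For $|a|\le b$,

$$\bigl|\chi_\xi(a)-1-\mathrm i(\xi\cdot a)1_{|\xi|\le1/b}\bigr|\le2\min(1,b^2|\xi|^2).$$

By (10), every Euclidean ball of radius $b$ is therefore $(d+1,\ O(b^\theta\log(e+1/b)))$-flat.

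Let $\epsilon\ge1/T$. The set defining $m(\epsilon)$ lies in a ball of radius $(\Lambda^c\epsilon/c_0)^{1/\theta}$. Cover it by $\Lambda^{O(1)}$ balls of radius $b=(\Lambda^{-c-1}\epsilon)^{1/\theta}$, and add their approximating subspaces. For large $T$, this shows that $m(\epsilon)\le\Lambda^{O(1)}$. The supremum in Theorem 2 is then at most $\Lambda^{O(1)}\sqrt T$. ∎

The squared exponential kernel satisfies the hypothesis with $\theta=2$. The Matérn kernel of smoothness $\nu$ has spectral density of order $(1+|\xi|)^{-2\nu-d}$. Thus $|a|_*^4$ has order $|a|^{2\min(\nu,2)}$, with one extra logarithm at $\nu=2$. The hypothesis holds with $\theta=\min(\nu,2)$.

**Stationarity cannot be omitted.** This is the usual hidden-bump argument. Let $d\ge3$, $B=1$ and $\sigma=1$. Divide the cube into $M^d$ equal subcubes, where $M=\lceil(2T)^{1/d}\rceil$.

Run any algorithm on the zero function. Some subcube has its interior visited with probability at most $1/2$. Let $h(x)$ be the distance from $x$ to the complement of that subcube, and take $f=\zeta h$ with $\zeta$ standard normal.

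This prior has $\mathbb E\operatorname{Lip}(f)\le1$. Its kernel has rank one, so $\gamma_T\le\frac12\log(1+T)$. With probability at least $1/2$, independently of $\zeta$, the algorithm never enters the subcube. Its expected regret is therefore $\Omega(T/M)=\Omega(T^{1-1/d})$. So no algorithm that is not told the kernel satisfies (4), with $Q=T$, for all Lipschitz Gaussian priors.

**What is claimed is:**

1. For centered stationary Gaussian priors on $[0,1]^d$ or on a regular grid, with prior and noise variances at most one, a single method that knows neither the kernel nor the noise variance satisfies (4) for batches or delays of size at most $B$.
2. For fixed $d$ and every Hölder continuous such kernel, the method of claim 1 with $Q=\lceil T^{\log\log T}\rceil$ has expected regret at most $T^{o(1)}\sqrt{T(1+\gamma_T)}+6B\,\mathbb E\max_Df+o(1)$.
3. The method of claim 1 also satisfies the local bound of Theorem 2. With the grid of claim 2, its regret is at most $T^{o(1)}(\sqrt T+B)$, with probability tending to one, for each Matérn or squared exponential prior.
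4. For $d\ge3$, claim 1 becomes false if stationarity is dropped.
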